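# Inhomogeneous Polynomial Optimization over Convex Sets: A Short Proof via Centroids

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Li and Zhang proved that a polynomial of fixed degree $d\ge2$ in $n$ variables can be maximized over the Euclidean ball, in deterministic polynomial time, with relative approximation ratio $2^{-5d/2}(d+1)!\,d^{-2d}(n+1)^{-(d-2)/2}$. We give a short, self-contained proof with the larger ratio $\frac{d!}{4(2d)^d}\,n^{-(d-2)/2}$. It uses one inclusion–exclusion identity and two elementary inequalities, for affine and for quadratic functions. The identity evaluates the objective only at centroids of feasible points, so no solution has to be repaired. The same argument gives their theorem for compact sets lying between two given co-centered ellipsoids. With a known result on quadratic forms, it also gives their randomized theorem for intersections of co-centered ellipsoids.

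**Keywords:** polynomial optimization, approximation algorithm, inhomogeneous polynomial, polar form.

**Mathematics Subject Classification:** 90C26, 90C59, 68W25.

## 1 Introduction

This paper concerns the model

$$(G)\qquad \max\ p(x)\quad\text{s.t.}\quad x\in S,$$

where $S\subseteq\mathbb R^n$ is compact and $p$ is a polynomial, not necessarily homogeneous, of fixed degree $d\ge2$. The model is NP-hard already for cubic objectives on the Euclidean ball. One therefore looks for a feasible point whose value exceeds the minimum by a guaranteed fraction of the range of $p$. This fraction is the *relative approximation ratio*.

Most of the known guarantees concern homogeneous objectives. Nemirovski, Roos and Terlaky [10] treated quadratic forms over an intersection of co-centered ellipsoids. He, Li and Zhang [5] treated forms of any fixed degree through a multilinear relaxation, with a ratio of order $n^{-(d-2)/2}$ on the sphere. So [13] gained a logarithmic factor, and He, Hu, Jiang and Li [4] obtained the same gain from explicit coverings of the sphere. Trade-offs between running time and ratio on the sphere are studied in [2, 7].

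For inhomogeneous objectives, the main theorem of He, Li and Zhang [6, Theorem 3.3] states that the ball-constrained model has a deterministic polynomial-time algorithm with relative ratio

$$\tau_B=2^{-\frac{5d}{2}}(d+1)!\,d^{-2d}(n+1)^{-\frac{d-2}{2}}.\tag{1}$$

Their proof, the only one known to us, homogenizes $p$, relaxes the constraint that the new variable equals one, and calls the multilinear algorithm of [5]. Most of the work then goes into recovering a feasible point. A lemma on biased random signs restores the homogenizing coordinates. A rescaled and unequally weighted polarization formula keeps their signed sums away from zero. An estimate of four conditional expectations and a case distinction finish the argument.

The proof below needs none of these steps and imports no approximation theorem. We replace $p$ by its *polar form* $P$, which is affine, rather than linear, in each of its $d$ arguments. We then polarize with averages instead of signed sums. This writes each value of $P$ as a combination of values of $p$ at centroids, and centroids of feasible points are feasible. After a shift that makes the minimum of $p$ zero, the theorem follows from a chain of three inequalities.

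The ingredients are classical. Polar forms, or blossoms, go back to de Casteljau and Ramshaw [12]. The centroid formula is the affine version of the usual polarization identity (see Gallier [3]), and Ben Sassi and Girard [1] have used blossoms to bound polynomials. The closest precedent that we know for our use of the formula is the bound of de Klerk, Laurent and Parrilo [9, Theorem 2.2] on the Bernstein coefficients of a polynomial in terms of its range on a simplex. Enumerating all but two arguments and solving a matrix problem for the last two is familiar for multilinear forms [4]. Deducing a relative guarantee from a norm inequality on a finite set appears in Piazzon and Vianello [11]. Our contribution is to combine these tools so that the recovery steps of [6] become unnecessary.

Section 2 fixes the notation, and Section 3 proves the main theorem. Sections 4 and 5 apply the same chain of inequalities to the other two constraint sets of [6].

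## 2 Notations and Models

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for the closed unit ball of $\mathbb R^n$, $e_1,\dots,e_n$ for the standard basis, and $[d]=\{1,\dots,d\}$. The maximum and minimum of $p$ over the feasible set under discussion are $v_{\max}$ and $v_{\min}$.

**Definition 2.1** A feasible point $z$ has *relative approximation ratio* $\tau$ if $p(z)-v_{\min}\ge\tau\,(v_{\max}-v_{\min})$.

Throughout, $d\ge2$ is fixed and $\deg p\le d$. This is the range in which (1) is meaningful: for $d=1$ the formula exceeds one when $n$ is large, and a linear objective is maximized over $\mathcal B$ by normalizing its gradient.

The *polar form* of $p$ is the function $P(x^1,\dots,x^d)$ obtained by replacing each monomial $x_{i_1}\cdots x_{i_k}$ of $p$, where $0\le k\le d$, by

$$\frac1{d!}\sum_{\pi}x^{\pi(1)}_{i_1}\cdots x^{\pi(k)}_{i_k}.$$

The sum is over the permutations $\pi$ of $[d]$. By construction, $P$ is symmetric, it is affine in each argument, and $P(x,\dots,x)=p(x)$. Adding a constant to $p$ adds the same constant to $P$.

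The *centroids* of a list $(y^1,\dots,y^d)$ of points are the $2^d-1$ averages

$$y^I=\frac1{|I|}\sum_{k\in I}y^k,\qquad \emptyset\ne I\subseteq[d].$$

Finally, we put $C_d=(2d)^d/d!$.

## 3 Polynomial Optimization over the Euclidean Ball

The principal model is

$$(B)\qquad \max\ p(x)\quad\text{s.t.}\quad x\in\mathcal B.$$

We state the algorithm and its guarantee first.

**Algorithm 3.1**

*Input: a polynomial $p$ of degree at most $d$.*

1. Compute the polar form $P$.
2. For every choice of $v^1,\dots,v^{d-2}\in\{\pm e_1,\dots,\pm e_n\}$, write
$$P(v^1,\dots,v^{d-2},x,x)=x^{\mathrm T}Ax+b^{\mathrm T}x+c$$
with $A$ symmetric. Let $u$ be a unit eigenvector of $A$ for an eigenvalue of largest absolute value. Let $w=b/\|b\|$, or $w=0$ if $b=0$. Record the five lists
$$(v^1,\dots,v^{d-2},y,y),\qquad y\in\{0,\pm u,\pm w\}.$$
3. Evaluate $p$ at all centroids of all recorded lists.

*Output: a centroid $z$ with the largest value.*

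When $d=2$, Step 2 is carried out once, with no vectors $v^k$.

**Theorem 3.2** *For every fixed $d\ge2$, Algorithm 3.1 is deterministic, runs in polynomial time, and returns $z\in\mathcal B$ with*

$$p(z)-v_{\min}\ge\tau\,(v_{\max}-v_{\min}),\qquad\text{where }\ \tau:=\frac{d!}{4(2d)^d}\,n^{-\frac{d-2}{2}}>\tau_B.$$

### 3.1 The centroid formula

**Lemma 3.3** *For all $y^1,\dots,y^d\in\mathbb R^n$,*

$$d!\,P(y^1,\dots,y^d)=\sum_{\emptyset\ne I\subseteq[d]}(-1)^{d-|I|}\,|I|^d\,p(y^I).\tag{2}$$

*In particular, $|P(y^1,\dots,y^d)|\le C_d\max_I|p(y^I)|$.*

*Proof.* Since $P$ is affine in each argument,

$$|I|^d\,p(y^I)=\sum_{k_1,\dots,k_d\in I}P(y^{k_1},\dots,y^{k_d}).$$

Substitute this into the right side of (2). The term indexed by $(k_1,\dots,k_d)$ receives the coefficient $\sum_I(-1)^{d-|I|}$, where $I$ ranges over the subsets of $[d]$ containing $\{k_1,\dots,k_d\}$. This coefficient is $1$ if $\{k_1,\dots,k_d\}=[d]$ and $0$ otherwise. So only the $d!$ permutations remain, and (2) follows by symmetry. The inequality holds because (2) has fewer than $2^d$ terms and $|I|\le d$. $\square$

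For $d=2$, the formula reads $2P(x,y)=4p\big(\frac{x+y}2\big)-p(x)-p(y)$.

### 3.2 Test points for affine and quadratic functions

Only the case $t=1$ of the next lemma is needed here. General $t$ is used in Section 5.

**Lemma 3.4** *Let $t\ge1$ and $\|x\|\le t$.*

*(i) If $\ell$ is affine, then $|\ell(x)|\le t\sqrt n\,|\ell(v)|$ for some $v\in\{\pm e_1,\dots,\pm e_n\}$.*

*(ii) If $g(x)=x^{\mathrm T}Ax+b^{\mathrm T}x+c$, with $A,u,w$ as in Step 2, then $|g(x)|\le4t^2|g(y)|$ for some $y\in\{0,\pm u,\pm w\}$.*

*Proof.* (i) Write $\ell(x)=c+b^{\mathrm T}x$. Then

$$|\ell(x)|\le|c|+t\|b\|\le t\sqrt n\,\big(|c|+\max_i|b_i|\big)=t\sqrt n\,\max_{i,\pm}|\ell(\pm e_i)|.$$

(ii) Let $M$ be the largest value of $|g|$ at the five points. We have $c=g(0)$, $2b^{\mathrm T}w=g(w)-g(-w)$ and $2u^{\mathrm T}Au=g(u)+g(-u)-2g(0)$. Hence

$$|c|\le M,\qquad|b^{\mathrm T}w|\le M,\qquad|u^{\mathrm T}Au|\le2M.\tag{3}$$

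By the choice of $u$ and $w$,

$$|g(x)|\le t^2|u^{\mathrm T}Au|+t\,|b^{\mathrm T}w|+|c|\le4t^2M.\qquad\square$$

### 3.3 Proof of Theorem 3.2

The algorithm computes $(2n)^{d-2}$ eigenvectors and evaluates $p$ at fewer than $5\cdot2^d(2n)^{d-2}$ points, so it runs in polynomial time. All these points lie in $\mathcal B$ by convexity.

Adding a constant to $p$ changes neither $A$ nor $b$ in Step 2, and so does not change the output. We may therefore assume that $v_{\min}=0$. Then $0\le p\le p(z)$ at every centroid examined.

Let $x^*$ be a maximizer. Apply Lemma 3.4(i) to the first $d-2$ arguments of $P$, one after another. Then apply Lemma 3.4(ii), and finally Lemma 3.3. This produces a recorded list $(v^1,\dots,v^{d-2},y,y)$ such that

$$
\begin{aligned}
v_{\max}=P(x^*,\dots,x^*)
&\le n^{\frac{d-2}2}\,\big|P(v^1,\dots,v^{d-2},x^*,x^*)\big|\\
&\le4\,n^{\frac{d-2}2}\,\big|P(v^1,\dots,v^{d-2},y,y)\big|\\
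&\le4\,n^{\frac{d-2}2}\,C_d\;p(z).
\end{aligned}\tag{4}
$$

Thus $p(z)\ge\tau\,v_{\max}$, as required. Comparison with (1) gives

$$\frac{\tau}{\tau_B}\ge\frac{(2\sqrt2\,d)^d}{4(d+1)}\ge\frac{2d^2}{d+1}\ge\frac83.\qquad\square$$

We add two remarks, neither of which is needed for the proof.

First, exact eigenvectors are unnecessary. It suffices to have $u,w\in\mathcal B$ for which $|u^{\mathrm T}Au|$ is at least $\frac45$ of the spectral norm of $A$, and $b^{\mathrm T}w\ge\frac45\|b\|$. For rational data, rational vectors of this kind can be computed from $A$ and $b$ in polynomial time by standard methods. By (3), Lemma 3.4(ii) then holds with $5$ in place of $4$. The resulting ratio $\frac45\tau$ still exceeds $\tau_B$.

Second, Lemma 3.4(i) holds with $L\geq 1$ in place of $\sqrt n$ for any set $V=-V\subseteq\mathcal B$ such that $\max_{v\in V}b^{\mathrm T}v\ge\|b\|/L$ for all $b$. Explicit sets of polynomial size with $L=O(\sqrt{n/\log n})$ are constructed in [4]. Using one in Step 2 gives the ratio $\Omega\big((\log n/n)^{(d-2)/2}\big)$, which is the refinement that [6] derives from [13].

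## 4 Polynomial Optimization over an Intersection of Ellipsoids

Let $Q_1,\dots,Q_m\succeq0$ with $\sum_iQ_i\succ0$. Repeating a constraint if necessary, assume that $m\ge2$. We consider

$$(Q)\qquad\max\ p(x)\quad\text{s.t.}\quad x\in K:=\{x\in\mathbb R^n\mid x^{\mathrm T}Q_ix\le1,\ i=1,\dots,m\}.$$

Only the test points have to change. The coordinate vectors are replaced by random vectors, in the spirit of Khot and Naor [8]. The eigenvector is replaced by the output of the following result, which is the only approximation theorem that we quote in a proof.

**Theorem 4.1** (Nemirovski, Roos and Terlaky [10]) *There is a number $\kappa\ge1$, with $\kappa=O(\log m)$, and a randomized polynomial-time algorithm with the following property. Given a symmetric matrix $A$, it returns $u\in K$ such that, with any prescribed probability less than one, $\kappa\,u^{\mathrm T}Au\ge\max_{x\in K}x^{\mathrm T}Ax$.*

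Put $\rho=2\sqrt{\ln(10m)}$.

**Algorithm 4.2**

*Input: a polynomial $p$ of degree at most $d$, and the matrices $Q_1,\dots,Q_m$.*

1. Among the matrices $X\succ0$ with $\operatorname{tr}(Q_iX)\le1$ for all $i$, find one whose determinant is at least half the maximum.
2. Draw independent Gaussian vectors $h^1,\dots,h^{d-2}\sim N(0,X)$. Set $a^k=h^k/\rho$ if this point is in $K$, and $a^k=0$ otherwise.
3. Run Algorithm 3.1 with the following changes.
   - Let $v^k$ range over $\{\pm a^k\}$.
   - Apply Theorem 4.1 to $A$ and to $-A$, and let $u$ be the answer with the larger value of $|u^{\mathrm T}Au|$.
   - Obtain $w$ by applying Theorem 4.1 to $bb^{\mathrm T}$.

*Output: the resulting point $z$.*

Step 1 is a determinant maximization problem. It is convex and can be solved to this accuracy in polynomial time [14].

**Theorem 4.3** *Fix $d\ge2$ and let $0<\delta<1$. With probability at least $1-\delta$, the best output of $\lceil2\cdot3^{d-2}\ln(1/\delta)\rceil$ independent runs of Algorithm 4.2 has relative approximation ratio $\Omega\big(n^{-\frac{d-2}2}(\log m)^{-\frac d2}\big)$ for $(Q)$.*

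Since $d/2\le d-1$, this contains the ratio $\Omega\big(n^{-(d-2)/2}(\log m)^{-(d-1)}\big)$ of [6, Theorem 4.2]. The proof needs a substitute for Lemma 3.4(i), which comes from the usual volume argument for John's ellipsoid.

**Lemma 4.4** *Let $b\in\mathbb R^n$, $h\sim N(0,X)$ and $L=2\rho\sqrt{5n}$. With probability at least $1/3$, the point $a=h/\rho$ lies in $K$ and satisfies $|b^{\mathrm T}x|\le L\,|b^{\mathrm T}a|$ for all $x\in K$.*

*Proof.* For $x\in K$, the matrix $(nX+xx^{\mathrm T})/(n+1)$ is feasible in Step 1. Comparing its determinant with that of $X$ gives

$$(1+1/n)^{-n}\big(1+x^{\mathrm T}X^{-1}x/n\big)\le2.$$

Hence $x^{\mathrm T}X^{-1}x\le(2e-1)n\le5n$. By the Cauchy–Schwarz inequality, $|b^{\mathrm T}x|\le\sigma\sqrt{5n}$, where $\sigma^2=b^{\mathrm T}Xb$. Since $b^{\mathrm T}h\sim N(0,\sigma^2)$, the event $|b^{\mathrm T}h|<\sigma/2$ has probability at most $1/\sqrt{2\pi}<0.4$. Outside this event the claimed inequality holds.

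For feasibility, let $\lambda_j\ge0$ be the eigenvalues of $X^{1/2}Q_iX^{1/2}$. Their sum is at most one, so

$$\mathrm E\big[e^{h^{\mathrm T}Q_ih/4}\big]=\prod_j(1-\lambda_j/2)^{-1/2}\le\Big(1-\sum_j\lambda_j/2\Big)^{-1/2}\le\sqrt2.$$

Markov's inequality and a union bound give $\Pr\{a\notin K\}\le\sqrt2\,m\,e^{-\rho^2/4}<0.15$. Both conclusions therefore hold with probability at least $0.45$. $\square$

*Proof of Theorem 4.3.* The set $K$ is convex and symmetric, so all centroids are feasible. As before, assume that $v_{\min}=0$ and fix a maximizer $x^*$.

For $k=1,\dots,d-2$ in turn, consider the affine function

$$\ell_k(x)=P(v^1,\dots,v^{k-1},x,x^*,\dots,x^*)=c_k+b_k^{\mathrm T}x.$$

Choose $v^k\in\{\pm a^k\}$ so that $|\ell_k(v^k)|=|c_k|+|b_k^{\mathrm T}a^k|$. The function $\ell_k$ depends only on $h^1,\dots,h^{k-1}$. Conditionally on these vectors, Lemma 4.4 gives $|\ell_k(x^*)|\le L\,|\ell_k(v^k)|$ with probability at least $1/3$. So, with probability at least $3^{-(d-2)}$, the first inequality of (4) holds with $L$ in place of $\sqrt n$.

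Set the success probability in Theorem 4.1 so that, given the $h^k$, all $3\cdot2^{d-2}$ calls succeed with probability at least $1/2$. In that event, each quadratic function $g$ formed by the algorithm satisfies, by (3),

$$|g(x^*)|\le\kappa\,|u^{\mathrm T}Au|+\sqrt\kappa\,|b^{\mathrm T}w|+|c|\le4\kappa\max_{y\in\{0,\pm u,\pm w\}}|g(y)|.$$

This replaces the second inequality of (4), and the third is unchanged. Hence one run achieves

$$v_{\max}\le4\kappa\,L^{d-2}\,C_d\;p(z)$$

with probability at least $\frac12\,3^{-(d-2)}$. Since $\kappa L^{d-2}=O\big(n^{(d-2)/2}(\log m)^{d/2}\big)$, independent repetition completes the proof. $\square$

## 5 Polynomial Optimization over a Compact Set

We return to $(G)$. Here Algorithm 3.1 applies without change.

**Theorem 5.1** *Fix $d\ge2$. Let $S$ be compact, not necessarily convex, with $\mathcal B\subseteq S\subseteq t\mathcal B$ for some $t\ge1$. Then the output of Algorithm 3.1 has relative approximation ratio $t^{-d}\tau$ for $(G)$, where $\tau$ is as in Theorem 3.2.*

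*Proof.* Shift $p$ so that its minimum over $S$ is zero. The centroids lie in $\mathcal B\subseteq S$, so $0\le p\le p(z)$ at each of them. A maximizer over $S$ satisfies $\|x^*\|\le t$. With this value of $t$ in Lemma 3.4, the chain (4) becomes

$$v_{\max}\le(t\sqrt n)^{d-2}\cdot4t^2\cdot C_d\;p(z).\qquad\square$$

The ratio in [6, Theorem 5.3] is

$$\tau_G(t)=(d+1)!\,(2d)^{-2d}(n+1)^{-\frac{d-2}2}(t^2+1)^{-\frac d2}.$$

Theorem 5.1 contains that result, because

$$\frac{t^{-d}\tau}{\tau_G(t)}\ge\frac{(2d)^d}{4(d+1)}\ge\frac43.$$

**Corollary 5.2** *Fix $d\ge2$ and let $S$ be compact. Suppose that a matrix $D\in\mathbb R^{n\times n}$ and a vector $s$ are given such that $s+D\mathcal B\subseteq S\subseteq s+tD\mathcal B$, where $t\ge1$. Then $(G)$ has a deterministic polynomial-time algorithm with relative approximation ratio $t^{-d}\tau$.*

*Proof.* The compact set $S'=\{x\in t\mathcal B\mid s+Dx\in S\}$ contains $\mathcal B$, and the map $x\mapsto s+Dx$ sends it onto $S$. Apply Theorem 5.1 to the polynomial $p(s+Dx)$ on $S'$, and return $s+Dz$. $\square$

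For a convex body, the Löwner–John theorem provides such ellipsoids with $t=n$. Whenever they can be computed in polynomial time, Corollary 5.2 gives the ratio $\Omega\big(n^{-(3d-2)/2}\big)$ stated in [6].
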